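# Optimal Annealing Rates for the Proximal Distance Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The proximal distance method minimizes a loss $f(x)$ subject to $Dx\in S$ by majorizing a squared distance penalty and raising its weight. This paper asks how close to the solution $N$ iterations can come when the penalty constants, and the Nesterov coefficients in $[0,1]$, are chosen as well as possible. We assume that $f$ is smooth and strongly convex, $S$ is closed and convex, and a Lagrange multiplier of bounded norm exists. With a general fusion matrix $D$, the optimal worst-case distance to the solution has order $N^{-1}$. With $D=I$ it has order $N^{-2}$. Both lower bounds come from problems in two variables and apply even to schedules chosen with full knowledge of the problem.

When $S$ is affine, $D$ has full column rank, and $f$ has bounded derivatives of orders $2$ through $k+1$ with $k\ge2$, the optimal order among nondecreasing penalty schedules is $N^{-2k}$. A combination of $2k$ iterates with bounded coefficients attains it. The last iterate alone attains it for $k=2$, and does so up to a power of $\log N$ for larger $k$.

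## 1 Introduction

The problem of minimizing $f(x)$ subject to $Dx\in S$ can be traded for the unconstrained minimization of
$$h_\rho(x)=f(x)+\frac{\rho}{2}\operatorname{dist}(Dx,S)^2$$
with a large constant $\rho$. If $P$ denotes projection onto $S$, then
$$g_\rho(x\mid z)=f(x)+\frac{\rho}{2}\|Dx-P(Dz)\|^2$$
majorizes $h_\rho$ and touches it at $z$. Repeated minimization of this surrogate is the proximal distance method (Chi et al., 2014; Keys et al., 2019). Landeros, Padilla, Zhou, and Lange (2022) developed the version with a fusion matrix $D$.

Their Proposition 3.4 gives linear convergence for fixed $\rho$ when $f$ is smooth and strongly convex and $S$ is convex. The constrained solution generally emerges only as $\rho\to\infty$, and the rate deteriorates in that limit. In practice they raise $\rho$ geometrically and accelerate each stage by Nesterov's device. They leave open what the best schedule is and what it can achieve.

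Several particular schedules have been analyzed. Jiang and Xu (2022) treat polynomial schedules without momentum. For related accelerated penalty methods, Li, Fang, and Lin (2017) and Tran-Dinh (2019) bound the loss gap and the infeasibility by $O(N^{-2})$ under strong convexity. This places the iterate within $O(N^{-1})$ of the solution.

On the negative side, Ouyang and Xu (2021) prove lower bounds for first-order methods under affine constraints. Their dimension grows with $N$, and their oracle does not include exact minimization of the surrogate. Ma and Chen (2026) and Ma and Zhang (2026) bound what schedules can do for unconstrained gradient and heavy-ball methods. We know of no published lower bound covering all penalty and momentum schedules of the proximal distance method.

### 1.1 Proposed Framework

Throughout, $f$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, $S$ is closed and convex, and $D\ne0$. The constrained solution $x^*$ is assumed to have a multiplier $\lambda$. Thus $\lambda$ is normal to $S$ at $Dx^*$, and $\nabla f(x^*)+D^t\lambda=0$.

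As in the experiments of Landeros et al., we start from the unconstrained minimizer $x_0=x_{-1}$ of $f$. For $n\ge1$ put
$$z_n=x_{n-1}+\beta_n(x_{n-1}-x_{n-2}),\qquad x_n=\operatorname*{argmin}_x g_{\rho_n}(x\mid z_n). \tag{1}$$

A *schedule* is any sequence of numbers $\rho_n>0$ and $\beta_n\in[0,1]$. It is *monotone* if $\rho_n$ is nondecreasing. Every run of Algorithm 1 of Landeros et al. with exact surrogate minimization follows a monotone schedule, whatever its tolerances and restarts.

An *estimate of weight $W$* after $N$ iterations is a point
$$\bar x=\sum_{n=0}^N\alpha_nx_n,\qquad \sum_n\alpha_n=1,\qquad \sum_n|\alpha_n|\le W.$$
Single iterates and averages have weight $1$. Larger weights allow extrapolation. We write $t_n=1/\rho_n$ and $\sigma_n=\sqrt{t_n}$.

### 1.2 Contributions

Within this framework we prove the following.

**(a)** With fusion, no schedule guarantees error below order $N^{-1}$, even for least squares in two variables (Proposition 3.1).

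**(b)** With $D=I$, the corresponding limit is $\sqrt{L/\mu}\,N^{-2}$, provided $3\le L/\mu\le N^2$ (Proposition 3.2). A restart schedule attains both limits (Proposition 3.3). Fusion therefore halves the optimal exponent.

**(c)** If $f$ has bounded derivatives of orders $2$ through $k+1$, no monotone schedule and no estimate of bounded weight guarantees error below order $N^{-2k}$, even when $S$ is a line (Proposition 4.1).

**(d)** For $k\ge2$, affine $S$, and $D$ of full column rank, an estimate of bounded weight attains order $N^{-2k}$ (Proposition 4.2). The last iterate can attain $N^{-4}$ when $k=2$ and $(\log N/N)^{2k}$ in general (Proposition 4.3).

## 2 Different Annealing Schedules

Three monotone schedules supply our upper bounds. In the last two, $\epsilon\in(0,1/9]$ is a small constant.

### 2.1 Restarted Annealing

Stage $j=0,1,\ldots$ holds $\rho=4^j\mu/\|D\|^2$ fixed for $2^{j+4}$ iterations. Its $i$th iteration uses the momentum coefficient $\max\{0,(i-2)/(i+1)\}$. Given $N\ge32$, choose $J$ with $2^{J+5}\le N<2^{J+6}$, and prolong stage $J$ until iteration $N$. This is the scheme of Landeros et al. with prescribed stage lengths and restarts.

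### 2.2 Quadratic Annealing

The second schedule changes the penalty at every iteration:
$$\rho_n=(\epsilon^{-1}+\epsilon n)^2,\qquad \beta_n=1-\sigma_n+\Big(\frac92\epsilon-12\epsilon^2\Big)\sigma_n^2. \tag{2}$$
Its damping is strong enough to suppress oscillations. Under the hypotheses of Section 4, the iterates then have an expansion in powers of $\sigma_n$ with constant term $x^*$. The last term of $\beta_n$ removes the cubic term from that expansion.

With $M=\lfloor N/(2k)\rfloor$, polynomial extrapolation to $\sigma=0$ gives
$$\bar x_N=\sum_{j=1}^{2k}\Bigg[\prod_{\substack{1\le i\le 2k\\ i\ne j}}\frac{jM+\epsilon^{-2}}{(j-i)M}\Bigg]x_{jM}. \tag{3}$$
Extrapolation along a penalty path goes back to Fiacco and McCormick (1968), and Bach (2021) studies it for both iterates and smoothing parameters. Applied to accurately solved subproblems, it incurs a logarithmic cost for each solve. Formula (3) avoids this cost by using unconverged iterates from one run.

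### 2.3 Geometric Annealing

The third schedule depends on the budget $N$:
$$r=N^{2k/N},\qquad a=\frac{\epsilon}{r-1},\qquad \rho_n=ar^n,\qquad \beta_n=\frac{1-r^{-n}}{r}. \tag{4}$$
Here momentum does the extrapolating, because the coefficient $1/r$ predicts any affine function of $t_n$ exactly from its two preceding values. The factor $1-r^{-n}$ provides early damping.

## 3 Convergence Analysis: Convex Case

In each lower bound the problem is fixed before the schedule. The bounds therefore cover adaptive and randomized rules, including rules that know $x^*$. The problems are described in Section 5, and all proofs appear in Section 7.

**Proposition 3.1.** *Let $D$ be the map $(y,s)\mapsto(y,s,0)$. For every $N\ge1$ and $W\ge1$ there are a loss $f(x)=\frac12\|x-x_0\|^2$ and a polyhedron $S$ such that every estimate of weight $W$ from every schedule satisfies*
$$\|\bar x-x^*\|\ge\frac{1}{4\sqrt W N}.$$
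*For monotone schedules the bound $1/(16\sqrt WN)$ holds with a single convex semialgebraic set $S$, and only $x_0$ depends on $N$ and $W$. In both cases $\|\lambda\|\le2$, and $S$ contains a unit ball centered in the range of $D$.*

The surrogate here has Hessian $(1+\rho)I$. The steepest descent variant of Landeros et al. therefore coincides with (1) and obeys the same bounds.

Strong convexity and the definition of $\lambda$ give
$$\frac\mu2\|x-x^*\|^2\le f(x)-f(x^*)+\|\lambda\|\operatorname{dist}(Dx,S).$$
Consequently no schedule makes both the loss gap and the infeasibility uniformly $o(N^{-2})$.

Without fusion the obstruction is weaker.

**Proposition 3.2.** *Let $\kappa\ge3$, $N\ge\sqrt\kappa$, and $W\ge1$. Take $D=I$ and $S=\{(y,0):y\ge0\}$. There is a loss with $\mu=1$, $L=\kappa$, and $\|\lambda\|\le2$ such that every estimate of weight $W$ from every schedule satisfies*
$$\|\bar x-x^*\|\ge\frac{\sqrt{\kappa-2}}{32WN^2}.$$

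Both bounds are sharp up to constant factors for fixed $W$. The first estimate below has the order already known for related methods, and the restart argument is standard.

**Proposition 3.3.** *There is an absolute constant $C$ such that restarted annealing with $N\ge32$ satisfies*
$$\|x_N-x^*\|\le\frac{C\|D\|\|\lambda\|}{\mu N}.$$
*If $D=I$, it also satisfies*
$$\|x_N-x^*\|\le C\sqrt{\frac L\mu}\,\frac{\|\lambda\|}{\mu N^2}.$$

## 4 Convergence Analysis: Smooth Case

Faster rates require further hypotheses. For an integer $k\ge2$, call a loss *$k$-regular* with constants $(\mu,L)$ if:

- it is $\mu$-strongly convex and of class $C^{k+1}$;
- its derivatives of orders $2,\ldots,k+1$ have operator norm at most $L$ everywhere;
- $\|\nabla f(x^*)\|\le L$.

**Proposition 4.1.** *Take $D=I$ and $S=\mathbb R\times\{0\}$. For each $k\ge2$ there is $c_k>0$ with the following property. For all $N,W\ge1$, some $k$-regular loss with constants $(\frac12,2)$ forces*
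$$\|\bar x-x^*\|\ge c_k(WN^2)^{-k}$$
*for every estimate of weight $W$ from every monotone schedule.*

Each additional derivative can thus improve the exponent by at most two. The next result shows that the whole improvement is available.

**Proposition 4.2.** *Suppose $S$ is affine, $D$ has full column rank, and $f$ is $k$-regular with $k\ge2$. There are constants $\epsilon,C,N_0$, depending only on $k,\mu,L,D,S$, such that schedule (2) and estimate (3) satisfy*
$$\|\bar x_N-x^*\|\le CN^{-2k}\qquad(N\ge N_0).$$
*The estimate has weight at most $(2k+1)^{2k}$.*

The same exponent is reached without combining iterates.

**Proposition 4.3.** *Under the hypotheses of Proposition 4.2, and with constants of the same kind, the following hold for $N\ge N_0$.*

*(a) If $k=2$, there is a monotone schedule, depending only on $\epsilon$ and $N$, with $\|x_N-x^*\|\le CN^{-4}$.*

*(b) For every $k\ge2$, schedule (4) gives $\|x_N-x^*\|\le C(\log N/N)^{2k}$.*

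The loss gap and the infeasibility obey the same upper bounds, since both are locally Lipschitz in $x$.

## 5 Worst-Case Examples

All four examples have variables $x=(y,s)$ and a parameter $\delta\in(0,\frac12]$. In each, $y$ must travel a short distance, and each iteration changes its velocity by far less.

### 5.1 A Fused Polyhedron

Let $D(y,s)=(y,s,0)$, $f=\frac12y^2+\frac12(s-1)^2$, and
$$S=\{p\in\mathbb R^3: p_1\ge0,\ p_2\le\delta^2,\ p_2+p_3\le\delta p_1\}.$$
Then $x^*=(\delta,\delta^2)/(1+\delta^2)$ and $\lambda=(-\delta,1,1)/(1+\delta^2)$. The unit ball about $D(1,-2)$ lies in $S$.

The third inequality determines the solution. The projection can satisfy it cheaply by leaving the range of $D$, so it exerts little force on the iterates.

### 5.2 A Fixed Fused Set

With the same $D$, let $f=\frac12(y-\delta)^2+\frac12(s-1)^2$ and
$$S=\{p\in\mathbb R^3:p_2\le0,\ p_2+p_3+p_1^2/2\le0\}.$$
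The solution is $(y^*,-y^{*2}/2)$, where $y^*(2+y^{*2}/2)=\delta$. Hence $0<y^*\le\delta/2$. A multiplier is $(1+y^{*2}/2)(y^*,1,1)$, and the unit ball about $D(0,-2)$ lies in $S$.

### 5.3 A Squared Hinge

Let $D=I$, $S=\{(y,0):y\ge0\}$, $m=\sqrt{\kappa-2}$, and
$$f=\tfrac12y^2+\tfrac12(s-1)^2+\tfrac12[m(\delta-s)-y]_+^2.$$
Here $\mu=1$, $L=\kappa$, $x_0=(0,1)$, $x^*=(m\delta/2,0)$, and $\|\lambda\|=1+m^2\delta/2$.

### 5.4 A Smooth Bump

This example borrows the bump construction familiar from nonparametric lower bounds. Fix a smooth function $\psi$ supported in the unit disc, with $\psi(y,s)=y$ on the disc of radius $\frac12$. Choose $\eta\in(0,\frac12]$ so that the derivatives of $\eta\psi$ of orders $2,\ldots,k+1$ have norm at most $\frac12$.

Let $D=I$, $S=\mathbb R\times\{0\}$, and
$$f(x)=\tfrac12y^2+\tfrac12(s-1)^2-\eta\delta^{k+1}\psi(x/\delta).$$
This loss is $k$-regular with constants $(\frac12,2)$. It has $x_0=(0,1)$ and $x^*=(\eta\delta^k,0)$.

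## 6 Discussion

The linear rate at fixed $\rho$ has no uniform counterpart for the constrained problem. Under smoothness and strong convexity, restarted geometric annealing already has the best possible order. Further tuning or adaptive stopping can improve its worst case only by a constant factor. Higher powers of $N$ become available when the constraints are affine and the loss has more derivatives.

The lower bounds concern iteration (1) with momentum in $[0,1]$, and their examples depend on $N$. They do not exclude faster asymptotic convergence on an individual problem, and they do not apply to other algorithms. Projected gradient descent, for instance, converges linearly on the example of Section 5.3. Li et al. (2020) obtain linear convergence in outer iterations for a penalty method that linearizes the loss and applies the proximal map of the penalty.

Three questions remain open here. We have not determined whether the last iterate must lose a growing factor when $k\ge3$. We do not know whether Proposition 4.1 survives when $\rho_n$ may decrease. Finally, the upper bounds of Section 4 are proved only for affine constraint sets.

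## 7 Proofs

In the planar examples, write $x_n=(y_n,s_n)$, $d_n=y_n-y_{n-1}$, and $\hat y_n=y_{n-1}+\beta_nd_{n-1}$. Let $\bar y$ be the first coordinate of $\bar x$.

### 7.1 Proposition 3.1

**Lemma 7.1.** *If $y_{-1}=y_0=0$, $b\ge0$, and $0\le y_n\le(\hat y_n)_++b$ for $n\ge1$, then $y_n\le N^2b$ for $n\le N$.*

*Proof.* Since $y_{n-1}\ge0$ and $\beta_n\in[0,1]$, we have $(\hat y_n)_+\le y_{n-1}+(d_{n-1})_+$. Thus $d_n\le(d_{n-1})_++b$. It follows that $d_n\le nb$ and $y_n\le n(n+1)b/2$. ∎

*Proof of the proposition.* In the example of Section 5.1, let $p=P(Dz_n)$. Let $c_1,c_3\ge0$ be the multipliers of the first and third inequalities in this projection. Its optimality conditions include
$$p_1=\hat y_n+c_1+\delta c_3,\qquad p_3=-c_3,\qquad c_1p_1=0.$$
If $c_3>0$, the third inequality is tight, and $c_3=p_2-\delta p_1\le\delta^2$. Hence $0\le p_1\le(\hat y_n)_++\delta^3$ in all cases.

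Because $y_n=p_1/(1+t_n)$, Lemma 7.1 gives $\bar y\le WN^2\delta^3$. Choose $\delta=1/(2\sqrt WN)$. Then $\bar y\le\delta/4$, whereas $y^*\ge4\delta/5$. The error exceeds $\delta/2$, which proves the first assertion.

In the example of Section 5.2, let $c$ be the multiplier of the curved inequality in the projection. Now $(1+c)p_1=\hat y_n$ and $p_3=-c$. If $c>0$, then $c=p_2+p_1^2/2\le p_1^2/2$. Therefore $b_n=p_1-\hat y_n$ satisfies $|b_n|\le|\hat y_n|^3/2$.

With $e_n=y_n-\delta$, the update reads
$$d_n+t_ne_n=\beta_nd_{n-1}+b_n.$$
Put $F_n=(d_n^2+t_ne_n^2)^{1/2}$ and $F_0=0$. Multiply the update by $d_n=e_n-e_{n-1}$. Monotonicity of $t_n$ and the Cauchy–Schwarz inequality give
$$F_n^2=t_ne_ne_{n-1}+\beta_nd_nd_{n-1}+b_nd_n\le F_n(F_{n-1}+|b_n|).$$
Thus $|d_n|\le\sum_{j\le n}|b_j|$.

Choose $\delta=1/(4\sqrt WN)$. If $n\le N$ and $|\hat y_j|\le2\delta$ for all $j\le n$, then both $|d_n|$ and $|e_n|$ are at most $4N^2\delta^3=\delta/(4W)$. This implies $|\hat y_{n+1}|\le2\delta$, so the bounds hold through iteration $N$ by induction. Consequently $\bar y\ge3\delta/4$, while $y^*\le\delta/2$. ∎

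### 7.2 Proposition 3.2

*Proof.* In the example of Section 5.3, put $H_n=[m(\delta-s_n)-y_n]_+$. Stationarity of the surrogate gives
$$(1+t_n)y_n=(\hat y_n)_++t_nH_n,\qquad (1+t_n)s_n=t_n(1+mH_n).$$
Hence $y_n\ge0$ and $s_n\ge t_n/(1+t_n)$. If $H_n>0$, then $s_n<\delta$, which forces $t_n\le2\delta$. Also $H_n\le m\delta$. Lemma 7.1 therefore applies with $b=2m\delta^2$.

Choose $\delta=1/(8WN^2)$. Then $\bar y\le m\delta/4$, and the error is at least $m\delta/4$. The condition $N^2\ge\kappa$ ensures $\|\lambda\|\le2$. ∎

### 7.3 Proposition 3.3

*Proof.* We first bound the bias of the minimizer $x(\rho)$ of $h_\rho$. The vector $\lambda_\rho=\rho[Dx(\rho)-P(Dx(\rho))]$ is normal to $S$ at $Dx(\rho)-\lambda_\rho/\rho$, and $\nabla f(x(\rho))=-D^t\lambda_\rho$.

Set $u=x(\rho)-x^*$ and $g=\nabla f(x(\rho))-\nabla f(x^*)$. Monotonicity of normal cones yields
$$g^tu\le(\lambda-\lambda_\rho)^t\lambda_\rho/\rho. \tag{5}$$
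The right side is at most $\|\lambda\|^2/(4\rho)$, so $\|u\|\le\|\lambda\|/(2\sqrt{\mu\rho})$.

When $D=I$, we have $g=\lambda-\lambda_\rho$, and the right side of (5) is at most $\|g\|\|\lambda\|/\rho$. The left side dominates both $\mu\|u\|^2$ and $\|g\|^2/L$, and hence their geometric mean. In this case $\|u\|\le\sqrt{L/\mu}\,\|\lambda\|/\rho$.

Next consider one stage, with its iterates numbered from $0$. We follow the argument of Beck and Teboulle (2009) in the seminorm $\|D\cdot\|$. Minimality of $x_i$ and convexity of the squared distance give, for all $x$,
$$h_\rho(x_i)+\frac\rho2\|D(x-x_i)\|^2\le g_\rho(x\mid z_i)\le h_\rho(x)+\frac\rho2\|D(x-z_i)\|^2.$$
Let $\tau_i=(i+1)/2$ and $\Delta_i=h_\rho(x_i)-\min h_\rho$. Let $\xi_0=x_0$ and $\xi_i=x_{i-1}+\tau_i(x_i-x_{i-1})$. Substituting $x=x_{i-1}+[x(\rho)-x_{i-1}]/\tau_i$ gives
$$\tau_i^2\Delta_i+\frac\rho2\|D(x(\rho)-\xi_i)\|^2\le(\tau_i^2-\tau_i)\Delta_{i-1}+\frac\rho2\|D(x(\rho)-\xi_{i-1})\|^2.$$
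Since $\tau_1=1$ and $\tau_i^2-\tau_i\le\tau_{i-1}^2$, these inequalities telescope. Strong convexity then implies
$$\|x_i-x(\rho)\|\le\frac{2\|D\|\sqrt{\rho/\mu}}{i+1}\|x_0-x(\rho)\|.$$
Each stage thus reduces the distance to its own minimizer by a factor of at least $8$.

Let $e_j$ be the distance to $x^*$ after stage $j$, and suppose the bias in that stage is at most $b\vartheta^j$ with $\vartheta\ge\frac14$. Then $e_j\le\frac18e_{j-1}+\frac98b\vartheta^j$, so
$$e_J\le8^{-J-1}e_{-1}+\tfrac94b\vartheta^J.$$
The initial error satisfies $e_{-1}\le\|D\|\|\lambda\|/\mu$. In general take $\vartheta=\frac12$ and $b=\|D\|\|\lambda\|/(2\mu)$. For $D=I$ take $\vartheta=\frac14$ and $b=\sqrt{L/\mu}\,\|\lambda\|/\mu$. Both claims follow from $2^{-J}<64/N$. ∎

### 7.4 Proposition 4.1

*Proof.* Use the example of Section 5.4 with $A=\sup|\partial_y\psi|\ge1$ and $\delta=1/(6AWN^2)$.

As long as $t_n\ge2\delta$, induction gives $x_n=(0,t_n/(1+t_n))$. Indeed, this point lies outside the bump and is stationary for the surrogate. By monotonicity, all remaining iterations have $t_n<2\delta$. They satisfy
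$$d_n=\beta_nd_{n-1}+t_n\big[y^*\partial_y\psi(x_n/\delta)-y_n\big],\qquad y^*=\eta\delta^k.$$
Let $Y=\max_{n\le N}|y_n|$. Summing twice gives
$$Y\le2N^2\delta(Ay^*+Y)\le\frac{y^*+Y}{3W}.$$
Hence $Y\le y^*/(2W)$ and $|\bar y|\le y^*/2$. The claim holds with $c_k=\frac\eta2(6A)^{-k}$. ∎

### 7.5 Proposition 4.2

We construct an approximate trajectory and then show that the iterates stay near it, as in the usual treatment of slow manifolds. Both steps cover schedules (2) and (4). For (4), take $N$ large enough that $r-1\le\epsilon^2$.

Iteration (1) is unaffected by affine changes of the variable $x$. After translating $S$ and adjusting $\mu$ and $L$, we may assume $x^*=0$, $S$ is a subspace, and $D^tD=I$. Put $B=D^tPD$ and $Q=I-B$. Both matrices are positive semidefinite, the feasible set is $\ker Q$, and $\nabla f(0)$ lies in the range of $Q$. The iteration becomes
$$\nabla f(x_n)+\rho_nQx_n+\rho_nB(x_n-z_n)=0. \tag{6}$$

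Let $\Pi_0$ and $\Pi_1$ project onto the kernel and range of $Q$. Let $\nu$ be the least positive eigenvalue of $Q$, with $\nu=1$ if $Q=0$. Positive constants $c,C$ may depend on $k,\mu,L,\nu$. In the next two lemmas they do not depend on $\epsilon$, $n$, or $N$.

**Lemma 7.2.** *For small $\epsilon$ there is a polynomial $X(\sigma)=\sum_{j=2}^{2k+1}X_j\sigma^j$, with $\|X_j\|\le C$ and $X_3=0$, such that the sequence $X(\sigma_n)$ satisfies (6) up to a residual of norm at most $C\sigma_n^{2k}$.*

*Proof.* In either schedule $\sigma_{n-1}$, $\sigma_{n-2}$, and $\beta_n$ are functions of $\sigma=\sigma_n$. We may therefore define
$$\mathcal LX(\sigma)=\sigma^{-2}\big\{X(\sigma_n)-X(\sigma_{n-1})-\beta_n[X(\sigma_{n-1})-X(\sigma_{n-2})]\big\}.$$
The residual is $\nabla f(X)+\sigma^{-2}QX+B\mathcal LX$.

Let $\Gamma=\{2,4,5,6,\ldots\}$ for schedule (2) and $\Gamma=\{2,4,6,\ldots\}$ for schedule (4). Both sets are closed under addition. We claim that for $j\in\Gamma$ with $j\le2k+1$,
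$$\mathcal L\sigma^j=\sum_{i\in\Gamma,\ i<2k}\ell_{ij}\sigma^i+O(\sigma^{2k}),\qquad|\ell_{ij}|\le C\epsilon. \tag{7}$$

For (2), we have $\sigma_{n-i}=\sigma/(1-i\epsilon\sigma)$. Thus $\mathcal L\sigma^j$ equals $\epsilon\sigma^j$ times a function of $(\epsilon,\sigma)$ that is analytic near $[0,\frac19]\times[0,1]$. It remains only to check the cubic term for $j=2$. With $b=\frac92\epsilon-12\epsilon^2$,
$$\mathcal L\sigma^2=6\epsilon^2\sigma^2+24\epsilon^3\sigma^3-(\sigma-b\sigma^2)(2\epsilon\sigma+9\epsilon^2\sigma^2)+O(\sigma^4).$$
The cubic coefficient $24\epsilon^3-9\epsilon^2+2b\epsilon$ vanishes.

For (4), with $t=\sigma^2$, direct substitution gives
$$\mathcal Lt^j=(r^j-1)(r^{j-1}-1)t^{j-1}-ar^{j-1}(r^j-1)t^j.$$
Both coefficients are $O(\epsilon)$, and the first vanishes for $j=1$. This proves (7).

Now take vectors $w_2,\ldots,w_{2k-1}$ of norm at most $1$, with $w_i=0$ for $i\notin\Gamma$. We solve
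$$\nabla f(X)+\sigma^{-2}QX+\sum_iw_i\sigma^i=O(\sigma^{2k}). \tag{8}$$
Let $H=d^2f(0)$. Taylor's theorem reduces (8) to
$$QX_2=-\nabla f(0),\qquad QX_3=0,\qquad QX_{i+2}=-(HX_i+R_i+w_i)\quad(2\le i<2k).$$
Here $R_i$ is a sum of bounded multilinear expressions in two or more coefficients $X_j$ whose indices add to $i$.

The first two equations determine $\Pi_1X_2$ and $\Pi_1X_3$. At step $i$, choose $\Pi_0X_i$ to make $\Pi_0(HX_i+R_i+w_i)=0$. This has a unique solution because $\Pi_0H\Pi_0\succeq\mu I$ on $\ker Q$. The remaining equation determines $\Pi_1X_{i+2}$. Finally set $\Pi_0X_{2k}=\Pi_0X_{2k+1}=0$.

The resulting coefficients are continuous in $w$ and bounded by $C$. Induction shows that $X_j=0$ for $j\notin\Gamma$, since such a $j$ is not a sum of elements of $\Gamma$.

By (7), the map $w\mapsto(\sum_j\ell_{ij}BX_j)_i$ sends our compact convex set of vectors $w$ into itself when $\epsilon$ is small. Brouwer's theorem supplies a fixed point. At that point (7) and (8) give the asserted residual. ∎

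Put $u_n=x_n-X(\sigma_n)$. From here on $d_n=u_n-u_{n-1}$, and $\|u\|_Q^2=u^tQu$. Define
$$\omega_n=\frac1{2\sigma_n}\ \text{ for (2)},\qquad \omega_n=\frac{a}{2(1+a^2t_n)}\ \text{ for (4)},\qquad\theta_n=\omega_nt_n.$$

**Lemma 7.3.** *For small $\epsilon$ there are numbers $v_n$, bounded above and below by constant multiples of $\|u_n\|+\sqrt{\rho_n}(\|u_n\|_Q+\|d_n\|)$, such that*
$$(1+c\theta_n)v_n\le v_{n-1}+C\sigma_n^{2k+1}. \tag{9}$$

*Proof.* Let $\Lambda_n=\rho_n(1-\beta_n)$. In both schedules $\omega_n$ increases, $t_n\le\epsilon$, $\rho_{n+1}\le(1+\epsilon)\rho_n$, and
$$\tfrac14\le\omega_n\le\min\{\sqrt{\rho_n},\Lambda_n\},\qquad\theta_n\Lambda_n\le1,\qquad\beta_n\le\min\Big\{\frac{\rho_{n-1}}{\rho_n},\frac{\omega_{n-1}}{\omega_n}\Big\}. \tag{10}$$
For (2), these follow from $\sigma_n/2\le1-\beta_n\le\sigma_n$. For (4), they follow from $1-\beta_n=(r-1+at_n)/r$, $at_n\le1$, and $a(r-1)=\epsilon$.

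Let $\phi(u)=f(u)-f(0)-\nabla f(0)^tu$ and $q_n=d_n-\beta_nd_{n-1}$. Subtracting the approximate equation from (6) yields
$$\nabla\phi(u_n)+\rho_nQu_n+\rho_nBq_n=-e_n. \tag{11}$$
The bound on third derivatives gives
$$\|\nabla f(X+u)-\nabla f(X)-\nabla\phi(u)\|\le L\|X\|\|u\|.$$
Together with Lemma 7.2, this shows that
$$\|e_n\|\le C\sigma_n^{2k}+Ct_n\|u_n\|. \tag{12}$$

Take the inner product of (11) with $d_n$. Convexity of $\phi$ and the identity $Q+B=I$ give
$$\begin{aligned}\phi(u_n)&+\frac{\rho_n}2\big(\|u_n\|_Q^2+\|d_n\|^2+\|q_n\|_B^2\big)\\&\le\phi(u_{n-1})+\frac{\rho_n}2\big(\|u_{n-1}\|_Q^2+\beta_n^2\|d_{n-1}\|^2\big)+\|e_n\|\|d_n\|.\end{aligned}$$
By (10),
$$\rho_n\beta_n^2\le\rho_{n-1}\beta_n\le\rho_{n-1}-\omega_{n-1}/4-\Lambda_n/4.$$
By (11),
$$\nu\|u_n\|_Q^2\le\|Qu_n\|^2\le3\big(\|q_n\|_B^2+t_n^2L^2\|u_n\|^2+t_n^2\|e_n\|^2\big).$$
The last inequality controls the cost of raising $\rho_n$ to $\rho_{n+1}$. For $\epsilon\le\nu/3$, the energy
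$$E_n=\phi(u_n)+\frac{\rho_{n+1}}2\|u_n\|_Q^2+\frac{\rho_n-\omega_n/4}2\|d_n\|^2$$
therefore satisfies
$$\begin{aligned}E_n-E_{n-1}\le&-\frac{\omega_n}8\|d_n\|^2-\frac{\Lambda_n}8\|d_{n-1}\|^2\\&+C\epsilon t_n\|u_n\|^2+\|e_n\|\|d_n\|+t_n\|e_n\|^2.\end{aligned} \tag{13}$$

To obtain decay in $u_n$ as well, add the customary cross term $K_n=\omega_nu_n^tBd_n$ for a damped oscillator. We have
$$K_n-K_{n-1}=\omega_nu_n^tBq_n+(\omega_n\beta_n-\omega_{n-1})u_n^tBd_{n-1}+\omega_{n-1}d_n^tBd_{n-1}.$$
Use (11) in the first term. In the second, (10) gives $|\omega_n\beta_n-\omega_{n-1}|\le\theta_n\Lambda_n\le\sqrt{\theta_n\Lambda_n}$. Young's inequality now yields
$$\begin{aligned}K_n-K_{n-1}\le&-\theta_n\Big(\frac\mu2\|u_n\|^2+\rho_n\|u_n\|_Q^2\Big)+\theta_n\|u_n\|\|e_n\|\\&+\frac{\omega_n}2\|d_n\|^2+\frac{1+\mu^{-1}}2\Lambda_n\|d_{n-1}\|^2.\end{aligned} \tag{14}$$

Set $v_n^2=E_n+\zeta K_n$ for a small $\zeta>0$ depending on $\mu$. The bound $|K_n|\le\sqrt{\rho_n}\|u_n\|\|d_n\|$ gives the asserted equivalence for $v_n$. For small $\zeta$, the velocity terms from (14) consume at most half of those in (13). Since $t_n\le4\theta_n$, the term $C\epsilon t_n\|u_n\|^2$ is absorbed when $\epsilon$ is small.

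Using $\omega_n=\theta_n\rho_n$ and $\theta_n\le\sigma_n$, we arrive at
$$(1+c\theta_n)v_n^2\le v_{n-1}^2+C\sigma_n\|e_n\|v_n+\sigma_n^2\|e_n\|^2.$$
Solving this quadratic inequality and changing constants gives
$$(1+c\theta_n)v_n\le v_{n-1}+C\sigma_n\|e_n\|.$$
Finally insert (12). Its second term contributes at most $C\sqrt\epsilon\,\theta_nv_n$, which is absorbed on the left for small $\epsilon$. ∎

*Proof of the proposition.* For schedule (2), $\theta_n=\sigma_n/2$. With $c,C$ as in (9), fix $\epsilon$ so small that
$$(\sigma_{n-1}/\sigma_n)^{2k}=(1-\epsilon\sigma_n)^{-2k}\le1+c\sigma_n/4.$$
Induction in (9) gives $v_n\le K\sigma_n^{2k}$, where $K=\max\{4C/c,\ v_0\sigma_0^{-2k}\}$. This constant is uniform over the losses considered because $\|x_0\|\le L/\mu$. Hence
$$x_n=X(\sigma_n)+O(\sigma_n^{2k}),\qquad d_n=O(\sigma_n^{2k+1}). \tag{15}$$

The coefficients in (3) are the Lagrange weights for evaluation at $0$ from the nodes $\sigma_M,\ldots,\sigma_{2kM}$. They sum to $1$ and annihilate $\sigma,\ldots,\sigma^{2k-1}$. Once $M\ge\epsilon^{-2}$, each has magnitude at most $(2k+1)^{2k-1}$. Applying them to (15) gives $\bar x_N=O(\sigma_M^{2k})=O(N^{-2k})$. ∎

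### 7.6 Proposition 4.3

*Proof of (a).* Follow schedule (2) for $M=\lfloor N/2\rfloor$ iterations, and put
$$\tau=\frac{t_M}{t_{M-1}-t_M}=\frac M2+O(1).$$
Since $X_3=0$, equation (15) with $k=2$ gives
$$x_M=X_2t_M+O(N^{-4}),\qquad x_M-x_{M-1}=X_2(t_M-t_{M-1})+O(N^{-5}).$$
Therefore $x_M+\tau(x_M-x_{M-1})=O(N^{-4})$.

For $n>M$ take $\rho_n=N^6$. Take $\beta_{M+1}=\tau/(N-M)$ and $\beta_n=1$ afterward. For large $N$ this is a monotone schedule, and (6) reads
$$x_n=Bz_n-N^{-6}\nabla f(x_n).$$

First omit the gradient term. The component in $\ker Q$ then moves at constant velocity and ends at $\Pi_0[x_M+\tau(x_M-x_{M-1})]$. Along any other eigenvector of $B$, with eigenvalue $b\le1-\nu$, the recurrence from iteration $M+2$ onward is $y_n=b(2y_{n-1}-y_{n-2})$. Its characteristic roots have modulus $\sqrt b$, so this component decays geometrically. The unforced trajectory is thus bounded and ends at $O(N^{-4})$.

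For any eigenvalue $b\in[0,1]$, a unit impulse has effect at most $(j+1)b^{j/2}$ after $j$ steps. Restoring the gradient term therefore changes each iterate by at most $N^{-4}L(1+\max_{M<n\le N}\|x_n\|)$. For large $N$ this first bounds the maximum and then proves $x_N=O(N^{-4})$. ∎

*Proof of (b).* Let $n_1$ be the last index with $t_n\ge a^{-2}$. For $n\le n_1$ we have $\theta_n\ge1/(4a)$. Since $r=1+\epsilon/a$, we can fix $\epsilon$ so small that $r^{2k+1}\le1+c/(8a)$, with $c$ as in (9). Induction then gives
$$v_n\le v_0r^{-(2k+1)n}+\frac{8C}{c}\,a\,\sigma_n^{2k+1}\qquad(n\le n_1).$$
Here $v_0=O(\sqrt a)$, $t_{n_1}\le2a^{-2}$, and $r^{-n_1}=at_{n_1}\le2/a$. Hence $v_{n_1}=O(a^{-2k})$.

By (9), all later iterations add at most
$$C\sum_{n>n_1}\sigma_n^{2k+1}=O\Big(\frac{a^{-2k-1}}{r-1}\Big)=O(a^{-2k}).$$
For large $N$ we have $a\le N$, so $t_N=N^{-2k}/a<a^{-2k}$ and $N>n_1$. It follows that
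$$\|x_N\|\le\|X(\sigma_N)\|+\|u_N\|=O(a^{-2k}).$$
The claim follows because $1/a=(r-1)/\epsilon=O(\log N/N)$. ∎
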